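\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sw}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\bx}{\bar{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\ovs}{\texttt{Overshoot}}
\newcommand{\fpl}{\texttt{FPL}}
\newcommand{\fplgr}{\texttt{FPL+GR}}
\newcommand{\osmd}{\texttt{OSMD}}

\title{Oracle Efficiency With Almost No Oracle Calls:\\
Minimax Regret for Combinatorial Semi-Bandits}
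\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial combinatorial semi-bandits in which the actions, subsets of at most $m$ out of $d$ items, are accessible only through a linear optimization oracle. Neu and Bart\'ok obtained regret $O(m\sqrt{dT\log(d/m)})$ over $T$ rounds with $O(dT)$ oracle calls. We give a polynomial-time algorithm that attains the minimax regret $O(\sqrt{mdT})$ for every action set with only $O(d^4\log^2(dT))$ oracle calls \emph{in total}. The environment may be adaptive, and up to a logarithmic factor the regret bound also holds with high probability. To our knowledge, all earlier oracle-based algorithms with $\sqrt{T}$ regret for this problem make a number of calls that is at least linear in $T$. The main idea is to move a constant factor further than exponential weights would. Every movement that forces new oracle calls then lowers a potential whose logarithm has a small range. A variant of the algorithm makes $\poly(d)\log T$ calls, and we prove that the exponent of $\log T$ cannot be reduced. With the same oracle budget, we also attain the minimax regret under full information.
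\end{abstract}

\noindent\textbf{Keywords:} online learning, combinatorial optimization, semi-bandit feedback, oracle complexity, log-concave distributions, cutting planes

\section{Introduction}

When a learner has exponentially many actions, it is natural to access them through a solver for the corresponding offline problem. The solver may be a shortest-path routine, but it may also be an integer programming package, and then the cost of learning depends mostly on how often it is run. Against stochastic losses, it is known that very few runs suffice: the best action never changes, and the learner only has to refine its estimates from time to time. An adversary can keep changing the best action, and existing methods respond by running the solver throughout the game.

This paper shows that logarithmically many runs suffice against an adversary too, at no cost in the order of the regret. Our starting point is the offline-to-online reduction of \citet{NB16} for semi-bandit feedback, whose regret and oracle complexity we improve simultaneously. We first fix the model, then review the literature and summarize the results.

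\subsection{Online Combinatorial Optimization}

Let $d\ge2$ and $1\le m\le d$, and let $\Sw\subseteq\{0,1\}^d$ be a nonempty set of actions with $\|v\|_1\le m$ for all $v\in\Sw$. In round $t=1,\dots,T$, the environment selects $\ell_t\in[0,1]^d$, possibly depending on the earlier actions of the learner. Simultaneously the learner draws $V_t\in\Sw$, and it pays $V_t\tr\ell_t$. Under \emph{semi-bandit feedback} it then sees the entries $\ell_{t,i}$ with $V_{t,i}=1$, and under \emph{full information} it sees all of $\ell_t$. The regret and the expected regret are
\[
R_T=\max_{v\in\Sw}\sum_{t=1}^T(V_t-v)\tr\ell_t,
\qquad
\hR_T=\max_{v\in\Sw}\E\left[\sum_{t=1}^T(V_t-v)\tr\ell_t\right].
\]
The learner knows $d$, $m$ and $T$. Its only access to $\Sw$ is an \emph{oracle} that, given $a\in\real^d$, returns a minimizer of $a\tr v$ over $v\in\Sw$. We count the calls made during the whole game.

\subsection{Related Work}

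The minimax expected regret under semi-bandit feedback is of order $\sqrt{mdT}$, and it is attained by Online Stochastic Mirror Descent (\osmd; \citealp{ABL14}). Under full information the order is $m\sqrt{T\log(d/m)}$ \citep{KWK10}. By the equivalence of optimization and separation \citep{GLS88}, the projections and decompositions that these methods need can be approximated in polynomial time from the oracle. The minimax rates are therefore not new in themselves, but this implementation solves a new oracle-based convex program in every round.

\citet{NB16} combined Follow-the-Perturbed-Leader (\fpl) with Geometric Resampling. Their algorithm \fplgr{} works for every $\Sw$, makes $O(dT)$ calls, and has expected regret $O(m\sqrt{dT\log(d/m)})$. Their high-probability bound has an additional term $O(\sqrt{mdT}\log(d/\delta))$. Heavy-tailed perturbations have since made \fpl{} minimax optimal for multi-armed bandits \citep{HIT23}, for $m$-sets \citep{CLKH26} and for matroids \citep{CH26}. Adaptive perturbations give $\sqrt T$ regret for general action sets under full-bandit feedback \citep{Wei26}. All of these algorithms make $\Omega(T)$ calls.

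Fewer calls are known to suffice in easier settings. With full information and an oblivious environment, the lazy leader of \citet{KV05} needs a number of calls of order $\sqrt T$. With stochastic losses, \citet{Ito19} use $\poly(d,\log T)$ calls for linear bandits, and \citet{KVO25} use $O(d\log\log T)$ calls for semi-bandits. The recent lower bounds for projection-free learning \citep{Agg26,WGKT26} are polynomial in $T$. They concern dimension-free guarantees, so they do not conflict with our results.

The closest work in technique is the adversarial linear bandit algorithm of \citet{Ito19}, which has regret $\poly(d,\log T)\sqrt T$ and makes $\poly(d,\log T)\,T$ calls. It runs continuous exponential weights on an outer approximation of $\conv(\Sw)$ and tests points near the mean for feasibility. When a test fails, it cuts the approximation, as in the center-of-gravity method \citep{BV04}. We adopt this scheme. We also borrow the square-root regularizer from \citet{ABL14}, the mixing of learning rates with a tilted mean from \citet{KE15} and \citet{EK16}, the implicit-exploration estimates from \citet{KNVM14} and \citet{Neu15}, and a use of the Pr\'ekopa--Leindler inequality from \citet{BL00}. What we add is a mechanism that bounds how often the tests must be repeated, together with an analysis that keeps the regret minimax.

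\subsection{Our Results}

We prove the following for arbitrary action sets and adaptive environments:
\begin{itemize}
\item expected regret $O(\sqrt{mdT})$ under semi-bandit feedback (Theorem~\ref{thm:exp});
\item regret $O\bigl(\sqrt{mdT\log(3d/(m\delta))}\bigr)$ with probability $1-\delta$ under semi-bandit feedback, and a version that holds for all $\delta$ with a single tuning (Theorem~\ref{thm:hp});
\item a total of $O(d^4\log^2(dT))$ oracle calls, or alternatively $\poly(d)\log(dT)$ calls, with $O(mdT)+\poly(d,\log T)$ further operations (Theorem~\ref{thm:calls});
\item expected regret $O\bigl(m\sqrt{T\log(3d/m)}\bigr)$ under full information with the same number of calls (Theorem~\ref{thm:full}).
\end{itemize}
We also exhibit action sets on which $\Omega(d\log T)$ calls are necessary (Theorem~\ref{thm:lower}). Thus the doubly logarithmic oracle complexity of the stochastic problem does not carry over to adversarial losses. Table~\ref{tab} compares the upper bounds.

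Our bound on the number of calls is smaller than $dT$ once $T$ exceeds $d^3$ by logarithmic factors. For shorter horizons, Remark~\ref{rem:short} gives the same regret with $dT+d^2$ calls up to logarithmic factors. We have not optimized the numerical constants, which are large.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l|l}
 & \fpl{} / \fplgr & \osmd & this paper\\ \hline
Full-information regret & $m^{3/2}\sqrt{T\log\frac dm}$ & $m\sqrt{T\log\frac dm}$ & $m\sqrt{T\log\frac dm}$\\
Semi-bandit regret & $m\sqrt{dT\log\frac dm}$ & $\sqrt{mdT}$ & $\sqrt{mdT}$\\
Total calls (semi-bandit) & $dT$ & $\poly(d,\log T)\,T$ & $d^4\log^2(dT)$
\end{tabular}
\caption{Expected regret and oracle complexity for arbitrary action sets, with constants omitted.}
\label{tab}
\end{table}

\section{Overshooting}\label{sec:idea}

We explain the idea in a Gaussian toy model. The formal analysis does not rely on this section.

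Suppose that a learner predicts points $x_t\in\real^d$ and receives loss vectors $g_t$. Write $\|g\|_\Sigma^2=g\tr\Sigma g$. The learner keeps track of a \emph{slack function}
\[
s(u)=\tfrac12\|u-c\|_{\Sigma^{-1}}^2+\sum_t\Bigl(g_t\tr(u-x_t)+\tfrac\kappa2\|g_t\|_\Sigma^2\Bigr),
\]
which is an allowance minus the regret against $u$. An upper bound on the potential $W=\int e^{-s(u)}du$ prevents $s$ from being very negative, and so bounds the regret. Consider the predictions
\[
x_t=c-\kappa\,\Sigma\sum_{\tau<t}g_\tau .
\]
With $\Delta=\sum_tg_t$, expanding the square gives the usual gradient descent identity
\[
\sum_tg_t\tr(c-x_t)=\frac\kappa2\Bigl(\|\Delta\|_\Sigma^2-\sum_t\|g_t\|_\Sigma^2\Bigr).
\]
A Gaussian integral then shows that $W$ has been multiplied by exactly
\[
\exp\Bigl(-\frac{\kappa-1}{2}\|\Delta\|_\Sigma^2\Bigr).
\]
The choice $\kappa=1$ is exponential weights, and it keeps $W$ constant. A larger constant $\kappa$ costs only a constant factor in the allowance, but now $W$ \emph{decreases whenever the prediction moves away from $c$}.

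This is useful because movement is the only reason to call the oracle. Once a few points around $c$ have been written as mixtures of actions, every point in their convex hull can be played without further calls. Leaving the hull lowers $\log W$ by a fixed amount. It remains to find a potential whose logarithm has range about $d\log T$. We obtain one by integrating $e^{-\lambda s(u)}$ over the scale $\lambda$ as well as over $u$. The result decays only polynomially as the slack grows, and the slack is at most polynomial in $T$.

\section{An Oracle-Frugal Algorithm for Combinatorial Semi-Bandits}\label{sec:alg}

Put $\eps=(10dT)^{-5}$ and $\Lambda=\log(1/\eps)$. We work with a full-dimensional version of the convex hull of $\Sw$ and a known polytope that contains it:
\[
K=\conv(\Sw)+[\eps,2\eps]^d\ \subseteq\ Q_0=\{u\in[\eps,2]^d:\|u\|_1\le2m\}.
\]
The oracle is used through the following standard routine. Appendix~\ref{app} contains the proof.

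\begin{lemma}\label{lem:test}
There is a procedure $\texttt{Test}(p)$ which, for rational $p\in[0,3]^d$, does one of the following:
\begin{itemize}
\item it \emph{rejects} $p$ and returns $a\ne0$ with $a\tr(w-p)\ge0$ for all $w\in K$; or
\item it \emph{accepts} $p$ and returns a distribution on at most $d+1$ actions whose mean is within $\ell_1$-distance $3d\eps$ of $p$.
\end{itemize}
It can be implemented with $O(d\Lambda)$ oracle calls, or alternatively with $\poly(d)$ oracle calls. In both cases it uses $\poly(d,\Lambda)$ further operations.
\end{lemma}

The algorithm uses a smooth regularizer $\psi$ on $(0,\infty)^d$ and numbers $\alpha\in\{1,3/2\}$, $\eta\in(0,1]$ and $D$ such that
\begin{equation}\label{eq:reg}
\nabla^2\psi(u)=\eta^{-1}\mathrm{diag}(u_i^{-\alpha}),\qquad
0\le\psi\le D\text{ on }Q_0,\qquad m\sqrt T\le D\le6dT .
\end{equation}
For semi-bandit feedback we take
\begin{equation}\label{eq:sqrt}
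\psi(u)=4\sqrt T\Bigl(\sqrt{2md}-\sum_{i=1}^d\sqrt{u_i}\Bigr),\qquad
\alpha=\tfrac32,\qquad\eta=\frac1{\sqrt T},\qquad D=4\sqrt{2mdT}.
\end{equation}
The remaining parameters are
\[
\lambda_0=\frac{d\Lambda}{D},\qquad \nu=10+60m\lambda_0,\qquad n=\nu+d,\qquad
\kappa=75,\qquad\rho=10^{-3},\qquad r=\frac{\rho}{\sqrt d}.
\]

A \emph{state} is a pair $(Q,s)$, where $Q$ is a polytope with $K\subseteq Q\subseteq Q_0$ and $s$ is $\psi$ plus an affine function. Its potential is
\begin{equation}\label{eq:W}
W(Q,s)=\frac1{\lambda_0}\int_{\eps\lambda_0}^{\lambda_0}\int_Q\Bigl(\frac\lambda{\lambda_0}\Bigr)^{n}e^{-\lambda s(u)}\,du\,d\lambda .
\end{equation}
Let $\pi$ be the distribution of $(u,\lambda)$ whose density is proportional to the integrand, and define
\[
\bl=\E_\pi[\lambda],\qquad
\bx=\frac{\E_\pi[\lambda u]}{\bl},\qquad
\Sigma=\frac{\E_\pi[\lambda^2(u-\bx)(u-\bx)\tr]}{\bl^2}.
\]
Then $\bx\in Q$ and $\Sigma$ is positive definite. A \emph{summary} of the state is any rational triple $(\beta,c,A)\in\real\times\real^d\times\real^{d\times d}$ with
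\begin{equation}\label{eq:summary}
\tfrac45\bl\le\beta\le\bl,\qquad
\|c-\bx\|_{\Sigma^{-1}}\le r,\qquad
\tfrac45\Sigma\preceq AA\tr\preceq\Sigma .
\end{equation}
Since $Q$ and $s$ are known explicitly, computing a summary does not involve the oracle. The \emph{anchors} of the summary are the $2d+1$ points $c$ and $c\pm\kappa\rho Ae_j$. They lie in $[0,3]^d$ by Lemma~\ref{lem:local} below. If $\|z\|_1\le\rho$, then $c-\kappa Az$ is a convex combination of anchors:
\begin{equation}\label{eq:mix}
c-\kappa Az=\Bigl(1-\frac{\|z\|_1}{\rho}\Bigr)c+\sum_{j=1}^d\frac{|z_j|}{\rho}\bigl(c-\mathrm{sign}(z_j)\kappa\rho Ae_j\bigr).
\end{equation}

Algorithm~\ref{alg}, which we call \ovs, tests all the anchors. If one is rejected, it makes a \emph{cut}. Otherwise it plays an \emph{epoch}, during which the summary is frozen and the oracle is not called.

\begin{algorithm}[t]
\caption{\ovs}\label{alg}
$Q\leftarrow Q_0$, $s\leftarrow\psi$, $t\leftarrow1$\;
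\While{$t\le T$}{
 Compute a summary $(\beta,c,A)$ of $(Q,s)$ and run \texttt{Test} on its anchors\;
 \eIf{some anchor $p$ is rejected, with vector $a$}{
  $Q\leftarrow\{u\in Q:a\tr(u-p)\ge0\}$ \tcp*{a cut}
 }{
  $z\leftarrow0$ \tcp*{an epoch begins}
  \While{$t\le T$ and $\|z\|_1\le\rho$}{
   $x_t\leftarrow c-\kappa Az$\;
   Draw an anchor with the weights in \eqref{eq:mix}, and draw $V_t$ from its distribution\;
   Play $V_t$ and form the feedback vector $g_t$\;
   $b_t\leftarrow\eta\sum_ix_{t,i}^\alpha g_{t,i}^2$\;
   $s(u)\leftarrow s(u)+g_t\tr(u-x_t)+800\,b_t$\;
   $z\leftarrow z+\beta A\tr g_t$, \ $t\leftarrow t+1$\;
  }
 }
}
\end{algorithm}

Let $\E_t$ denote expectation given $\ell_t$ and everything that precedes the two random draws of round $t$, and let $q_t=\E_t[V_t]$. The learner can compute $q_t$ from the stored distributions. By Lemma~\ref{lem:test} and \eqref{eq:mix},
\begin{equation}\label{eq:qx}
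\|q_t-x_t\|_1\le3d\eps .
\end{equation}
Under semi-bandit feedback we fix a parameter $\gamma\ge\sqrt{m/(dT)}$ and use $g_t=\hl_t$, where
\begin{equation}\label{eq:ix}
\hl_{t,i}=\frac{V_{t,i}\,\ell_{t,i}}{q_{t,i}+\gamma}.
\end{equation}

\subsection{Performance Guarantees}

The next three theorems concern \ovs{} with the choices \eqref{eq:sqrt} and \eqref{eq:ix}. They hold for every $\Sw$, every $T$, every adaptive environment and every way of choosing the summaries. The letter $C$ denotes a universal constant.

\begin{theorem}\label{thm:exp}
The expected regret satisfies $\hR_T\le C\gamma dT$. In particular, $\gamma=\sqrt{m/(dT)}$ gives
\[
\hR_T\le C\sqrt{mdT}.
\]
\end{theorem}

\begin{theorem}\label{thm:hp}
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R_T\le C\Bigl(\gamma dT+\frac m\gamma\log\frac{3d}{m\delta}\Bigr).
\]
In particular, $\gamma=\sqrt{m\log(3d/(m\delta))/(dT)}$ gives $R_T\le2C\sqrt{mdT\log(3d/(m\delta))}$. With $H=\log(3d/m)$, the choice $\gamma=\sqrt{mH/(dT)}$ does not depend on $\delta$ and gives
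\[
R_T\le C\sqrt{mdT}\Bigl(2\sqrt H+\frac{\log(1/\delta)}{\sqrt H}\Bigr).
\]
\end{theorem}

\subsection{Running Time}

The bound on the number of oracle calls holds on every run.

\begin{theorem}\label{thm:calls}
\ovs{} computes $O(d^2\log(dT))$ summaries. Depending on the implementation of \texttt{Test}, it makes $O(d^4\log^2(dT))$ or $\poly(d)\log(dT)$ oracle calls in total. Apart from summaries and tests, it performs $O(md)$ operations per round.
\end{theorem}

Here an operation is an arithmetic operation, a comparison, an evaluation of an elementary function or a draw of a uniform random number. Summaries are approximate moments of an explicit log-concave density, so they can be computed by sampling. By Lemma~\ref{lem:sample} in the appendix and a union bound, all of them can be computed with $\poly(d,\log T,\log(1/\delta'))$ operations and total failure probability $\delta'$.

Outside the failure event, this implementation coincides with a run of Algorithm~\ref{alg}: couple it with the run in which any faulty output is replaced by a correct summary. It therefore adds $\delta'$ to the failure probability in Theorem~\ref{thm:hp} and at most $2mT\delta'$ to the expected regret. If it ever exceeds its budget of calls or operations, it can stop and repeat a fixed action. Taking $\delta'=1/(mT)$ yields the minimax expected regret with $O(mdT)+\poly(d,\log T)$ operations in total.

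\section{Analysis}

Section~\ref{sec:weights} studies the distribution $\pi$ of a single state. Section~\ref{sec:tools} follows the potential through the game and derives deterministic bounds on the regret of the points $x_t$ and on the number of epochs. Neither section depends on the feedback model. The three theorems are then proved in Sections~\ref{sec:pexp}--\ref{sec:pcalls}.

\subsection{Properties of the Weights}\label{sec:weights}

Fix a state $(Q,s)$. In this subsection all expectations are under $\pi$. Substitute $y=\lambda u$. Since $dy=\lambda^ddu$, the pair $(y,\lambda)$ has density proportional to $e^{-U}$ on a convex body $\mathcal C$, where
\begin{equation}\label{eq:U}
U(y,\lambda)=\lambda s(y/\lambda)-\nu\log\lambda,\qquad
\mathcal C=\{(y,\lambda):\eps\lambda_0\le\lambda\le\lambda_0,\ y\in\lambda Q\}.
\end{equation}
The perspective of a convex function is convex, so this density is log-concave. Every variable of the form $\lambda(a\tr u+a_0)$ is linear in $(y,\lambda)$, and hence log-concave too \citep{Pre73}. We use the following known facts.

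\begin{lemma}\label{lem:lc}
Let $X$ be a real log-concave random variable with mean $\mu$ and standard deviation $\sigma$.
\begin{enumerate}
\item[(a)] If $X\ge0$, then $\E X^k\le k!\,\mu^k$ for all integers $k\ge1$. In particular, $\sigma\le\mu$.
\item[(b)] If $\sigma>0$, then $\Prob[X<\mu-\theta\sigma]\ge1/e-\theta$ for all $\theta\ge0$.
\item[(c)] If $\sigma\le1/7$, then $\log\E e^{-X}\le-\mu+\sigma^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is due to \citet{KPB61}. By Lemmas 5.4, 5.5 and 5.7 of \citet{LV07}, we have $\Prob[X\le\mu]\ge1/e$, the density of $X$ is at most $1/\sigma$, and $\Prob[|X-\mu|>\theta\sigma]\le e^{1-\theta}$. The first two facts give (b). The third gives $\E|X-\mu|^k\le e\,k!\,\sigma^k$. Hence $\E e^{\mu-X}\le1+\sigma^2/2+e\sigma^3/(1-\sigma)\le1+\sigma^2$, which proves (c).
\end{proof}

The vector $Y=\lambda(u-\bx)/\bl$ has mean zero and covariance $\Sigma$. The first lemma about $\pi$ describes the points near $\bx$. It applies to all anchors and their convex combinations, because \eqref{eq:summary} places them within distance $r+\kappa\rho<1/10$ of $\bx$ in the norm $\|\cdot\|_{\Sigma^{-1}}$.

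\begin{lemma}\label{lem:local}
Suppose that $\|p-\bx\|_{\Sigma^{-1}}\le1/10$. Then
\begin{enumerate}
\item[(a)] $0.8\,\bx_i\le p_i\le1.2\,\bx_i$ for all $i$, so that $0<p_i\le2.4$ and $\|p\|_1\le2.4\,m$;
\item[(b)] $\pi\bigl(a\tr(u-p)<0\bigr)\ge1/4$ for all $a\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lc}(a), the standard deviations of $y_i$ and $\lambda$ are at most $\bl\bx_i$ and $\bl$. Since $Y_i=(y_i-\lambda\bx_i)/\bl$, we get $\sqrt{\Sigma_{ii}}\le2\bx_i$. Now (a) follows from $|p_i-\bx_i|\le\sqrt{\Sigma_{ii}}/10$ and $\bx\in Q_0$.

For (b), let $\mu=a\tr(\bx-p)$, so that $|\mu|\le\|a\|_\Sigma/10$. The variable $X=\lambda a\tr(u-p)/\bl=a\tr Y+\mu\lambda/\bl$ is log-concave with mean $\mu$. Its standard deviation is at least $\|a\|_\Sigma-|\mu|$, which is positive and at least $9|\mu|$. Lemma~\ref{lem:lc}(b) gives $\Prob[X<0]\ge1/e-1/9>1/4$.
\end{proof}

Next we show that the curvature of $\psi$ controls the fluctuations of $\pi$, with no additional factor of $d$. This is the step that keeps the regret minimax. For $g\in\real^d$ define
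\[
\sigma(g)=\bl\|g\|_\Sigma,\qquad \bar b(g)=\eta\sum_{i=1}^d\bx_i^\alpha g_i^2 .
\]
Thus $\sigma(g)$ is the standard deviation of the centered variable $\lambda g\tr(u-\bx)$.

\begin{lemma}\label{lem:stab}
Let $g\in[0,\infty)^d$. Then
\begin{enumerate}
\item[(a)] $\sigma(g)^2\le10\,\bl\,\bar b(g)$;
\item[(b)] if $\lambda_0\,g\tr\bx\le\nu/8$, then $\E\exp\bigl(-\lambda\bigl(g\tr(u-\bx)+8\bar b(g)\bigr)\bigr)\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta\ge0$ and $\xi=\xi(y,\lambda)=\lambda(g\tr(u-\bx)+\theta)$. Both parts follow from the claim that
\begin{equation}\label{eq:master}
\log\E e^{-\xi}\le-\bl\theta+\frac{\E\xi^2}{\nu}+4\bl\,\bar b(g)
\qquad\text{whenever }\lambda_0\,g\tr\bx\le\nu/2 .
\end{equation}

To prove the claim, write $B_F(p',p)=F(p')-F(p)-\nabla F(p)\tr(p'-p)$ for the Bregman divergence of $F$. Take $(y,\lambda),(y',\lambda')\in\mathcal C$, and put $u=y/\lambda$, $u'=y'/\lambda'$ and $\tau=\lambda'/\lambda$. Differentiating \eqref{eq:U} gives
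\[
B_U\bigl((y',\lambda'),(y,\lambda)\bigr)=\lambda'B_\psi(u',u)+\nu(\tau-1-\log\tau).
\]
Let $h(u)=\eta\sum_iu_i^\alpha g_i^2$. The divergence $B_\psi(u',u)$ is a sum of nonnegative terms, one per coordinate. By \eqref{eq:reg}, the $i$th term is at least $(u_i-u_i')^2/(2\eta u_i^\alpha)$ when $u_i'<u_i$. Minimizing over each coordinate and using $g\ge0$, we find
\[
g\tr u'+B_\psi(u',u)\ge\max\{0,\ g\tr u-h(u)/2\}.
\]
Define $w=\lambda\bigl(\max\{0,g\tr u-h(u)/2\}-g\tr\bx+\theta\bigr)$. Then $w\ge-\nu/2$ and $\xi-\lambda h(u)/2\le w\le\xi$, where $\xi$ is evaluated at $(y,\lambda)$. Consequently,
\begin{align*}
\xi(y',\lambda')+B_U\bigl((y',\lambda'),(y,\lambda)\bigr)
&\ge\tau w+\nu(\tau-1-\log\tau)\\
&\ge\nu\log(1+w/\nu)\\
&\ge\nu\log(1+\xi/\nu)-\lambda h(u)\\
&\ge\xi-\xi^2/\nu-\lambda h(u).
\end{align*}
The second line minimizes over $\tau>0$. The third holds because $x\mapsto\nu\log(1+x/\nu)$ is $2$-Lipschitz on $[-\nu/2,\infty)$. The fourth uses $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Lemma~\ref{lem:pl} in the appendix turns this pointwise bound into
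\[
\log\E e^{-\xi}\le-\E\xi+\E\xi^2/\nu+\E[\lambda h(u)].
\]

Since $\E\xi=\bl\theta$, it remains to show that $\E[\lambda u_i^\alpha]\le4\bl\bx_i^\alpha$. For $\alpha=1$ this follows from the definition of $\bx$. For $\alpha=3/2$, note that the marginal density of $\lambda$ is $\lambda^\nu$ times a log-concave function. It therefore stays log-concave when reweighted by $1/\lambda$. The reweighted law has mean $1/\E\lambda^{-1}$ and second moment $\bl/\E\lambda^{-1}$, so Lemma~\ref{lem:lc}(a) gives $\E\lambda^{-1}\le2/\bl$. By Cauchy--Schwarz and Lemma~\ref{lem:lc}(a),
\[
\E[\lambda u_i^{3/2}]=\E[y_i^{3/2}\lambda^{-1/2}]\le\sqrt{6(\bl\bx_i)^3\cdot2/\bl}\le4\bl\bx_i^{3/2}.
\]
This proves \eqref{eq:master}.

For (a), apply \eqref{eq:master} to $\zeta g$ with $\theta=0$, divide by $\zeta^2$, and let $\zeta\downarrow0$. This gives $\sigma(g)^2/2\le\sigma(g)^2/\nu+4\bl\bar b(g)$, and (a) follows from $\nu\ge10$.

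For (b), take $\theta=8\bar b(g)$. If $\theta\ge g\tr\bx$, then $\xi\ge0$ and we are done. Otherwise $\lambda_0\theta\le\nu/8$, and (a) gives
\[
\frac{\E\xi^2}\nu\le\frac{2\sigma(g)^2+2\theta^2\lambda_0\bl}{\nu}\le2\bl\bar b(g)+\frac{\bl\theta}4=4\bl\bar b(g).
\]
The right-hand side of \eqref{eq:master} is then at most zero.
\end{proof}

\subsection{General Tools for Analyzing \ovs}\label{sec:tools}

In this subsection, $\psi$ is any regularizer satisfying \eqref{eq:reg}, and the feedback vectors are arbitrary subject to
\begin{equation}\label{eq:adm}
g_t\in[0,\infty)^d,\qquad g_t\tr x_t\le3m,\qquad\|g_t\|_1\le dT .
\end{equation}
The following lemma is the rigorous form of the computation in Section~\ref{sec:idea}. The last feedback vector of an epoch can be large, so the proof treats it separately.

\begin{lemma}\label{lem:epoch}
Suppose that an epoch takes the state $(Q,s)$ to $(Q,s')$, and let $z$ denote the final value of the variable $z$ in that epoch. Then
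\[
\frac{W(Q,s')}{W(Q,s)}\le
\begin{cases}
e^{-r^2}&\text{if }\|z\|_2\ge r,\\
e^{3r^2/2}&\text{otherwise.}
\end{cases}
\]
\end{lemma}
\begin{proof}
The quantities $\pi,\bl,\bx,\sigma,\bar b$ refer to $(Q,s)$, and sums run over the rounds of the epoch. Let $t_1$ be its last round, and put $g=g_{t_1}$, $\Delta=\sum_tg_t$ and $\Delta'=\Delta-g$. Then $z=\beta A\tr\Delta$. By \eqref{eq:summary} and $(4/5)^3\ge1/2$,
\begin{equation}\label{eq:norms}
\sigma(a)^2\le2\|\beta A\tr a\|_2^2\qquad\text{for all }a\in\real^d.
\end{equation}
Lemma~\ref{lem:local}(a) gives $\bx_i\le1.25\,x_{t,i}$. Together with Lemma~\ref{lem:stab}(a) and \eqref{eq:adm}, this yields
\begin{equation}\label{eq:compare}
\bar b(g_t)\le1.4\,b_t,\qquad\sigma(g_t)^2\le14\,\bl b_t,\qquad g_t\tr\bx\le3.75\,m .
\end{equation}

\emph{Step 1: the gain from overshooting.} We have $s'(u)-s(u)=\Delta\tr(u-\bx)+G$, where
\[
G=\Delta\tr(\bx-c)+\sum_tg_t\tr(c-x_t)+800\sum_tb_t .
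\]
By \eqref{eq:summary} and \eqref{eq:norms}, the first term satisfies
\[
\bl\,|\Delta\tr(\bx-c)|\le r\sigma(\Delta)\le\sqrt2\,r\|z\|_2\le\|z\|_2^2+r^2 .
\]
Since $c-x_t=\kappa\beta AA\tr\sum_{\tau<t}g_\tau$, the second term equals
\[
\frac{\kappa}{2\beta}\|z\|_2^2-\frac{\kappa\beta}2\sum_t\|A\tr g_t\|_2^2
\ \ge\ \frac\kappa{2\bl}\Bigl(\|z\|_2^2-\sum_t\sigma(g_t)^2\Bigr).
\]
Using $\kappa=75$ and \eqref{eq:compare}, we obtain
\[
\bl G\ge36\|z\|_2^2-r^2+275\,\bl b_{t_1}.
\]
Put $\sigma'=\sigma(\Delta')$. By \eqref{eq:norms} and \eqref{eq:compare},
\[
8\sigma'^2+16\bl\bar b(g)\le16\sigma(\Delta)^2+16\sigma(g)^2+16\bl\bar b(g)\le32\|z\|_2^2+247\,\bl b_{t_1}.
\]
Set $\chi=2r^2$ if $\|z\|_2\ge r$ and $\chi=-r^2$ otherwise, and let $\omega=8\sigma'^2+\chi$. In both cases $\chi\le4\|z\|_2^2-r^2$, so $\bl G\ge\omega+16\bl\bar b(g)$. It follows that $\lambda(s'(u)-s(u))\ge\xi_1+\xi_2$, where
\[
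\xi_1=\lambda\bigl((\Delta')\tr(u-\bx)+\omega/\bl\bigr),\qquad
\xi_2=\lambda\bigl(g\tr(u-\bx)+16\bar b(g)\bigr).
\]

\emph{Step 2: integration.} By Cauchy--Schwarz,
\[
\frac{W(Q,s')}{W(Q,s)}=\E_\pi e^{-\lambda(s'(u)-s(u))}\le\bigl(\E_\pi e^{-2\xi_1}\bigr)^{1/2}\bigl(\E_\pi e^{-2\xi_2}\bigr)^{1/2}.
\]
We have $\lambda_0(2g)\tr\bx\le7.5\,m\lambda_0\le\nu/8$ and $8\bar b(2g)=32\bar b(g)$. Lemma~\ref{lem:stab}(b), applied to $2g$, therefore gives $\E_\pi e^{-2\xi_2}\le1$.

The epoch was still running in round $t_1$, so $\|\beta A\tr\Delta'\|_1\le\rho$. Hence $\sigma'\le\sqrt2\rho$ and $|\omega|\le18\rho^2$. The variable $2\xi_1$ is log-concave with mean $2\omega$ and standard deviation at most $2\sigma'+2|\omega|\le1/7$. Lemma~\ref{lem:lc}(c) and $8\omega^2\le|\omega|\le8\sigma'^2+|\chi|$ give
\[
\log\E_\pi e^{-2\xi_1}\le-2\omega+8\sigma'^2+8\omega^2\le|\chi|-2\chi .
\]
The last expression equals $-2r^2$ in the first case and $3r^2$ in the second.
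\end{proof}

We now compare this decrease with two lower bounds on $W$. Small values of $\lambda$ bound the number of epochs, and large values bound the regret.

\begin{proposition}\label{prop:core}
Under \eqref{eq:reg} and \eqref{eq:adm}, \ovs{} makes $O(d\Lambda^2)$ cuts and computes $O(d^2\Lambda)$ summaries. Moreover, for all $v\in\Sw$,
\[
\sum_{t=1}^Tg_t\tr(x_t-v)\le6D+800\sum_{t=1}^Tb_t .
\]
\end{proposition}
\begin{proof}
Cuts preserve $K\subseteq Q$. Thus $Q$ always contains the cube $B_v=v+[\eps,2\eps]^d$, which has volume $\eps^d$. From $D\ge m\sqrt T$ and $\Lambda\le10dT$ we get
\begin{equation}\label{eq:sizes}
\lambda_0\le10d^2T,\qquad n\le10+d+60\,d\Lambda/\sqrt T,\qquad8n\le1/\eps .
\end{equation}

Initially $W\le2^d$, because $\psi\ge0$. Each cut multiplies $W$ by at most $3/4$, by Lemma~\ref{lem:local}(b). Call an epoch \emph{complete} if it ends with $\|z\|_1>\rho$, which implies $\|z\|_2>r$. Only the last epoch can be incomplete. By Lemma~\ref{lem:epoch}, after any number of iterations of the outer loop, comprising $N_c$ cuts and $N_e$ complete epochs,
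\begin{equation}\label{eq:upper}
W\le2^{d+1}(3/4)^{N_c}e^{-r^2N_e}.
\end{equation}

\emph{Counting.} By \eqref{eq:adm}, $\eta\le1$ and $x_{t,i}^{\alpha-1}\le2$, we have $b_t\le6mdT$. So at all times and for all $u\in Q_0$,
\[
s(u)\le D+T(2dT+4800\,mdT)\le5000(dT)^2\le\frac1{2\eps\lambda_0}.
\]
Restricting \eqref{eq:W} to $u\in B_v$ and $\lambda\le2\eps\lambda_0$ gives $W\ge\eps^{n+d+1}/e$. With \eqref{eq:upper} and \eqref{eq:sizes}, this shows that
\[
N_c\log\tfrac43+r^2N_e\le(n+d+1)\Lambda+d+2=O\bigl(d\Lambda(1+\Lambda/\sqrt T)\bigr).
\]
In particular, the algorithm terminates and $N_c=O(d\Lambda^2)$. If $T\ge\Lambda^2$, then $N_c+N_e=O(d^2\Lambda)$ because $r^2=\rho^2/d$. If $T<\Lambda^2$, then $\Lambda=O(\log d)$ and $N_e\le T$, so again $N_c+N_e=O(d\Lambda^2)=O(d^2\Lambda)$. The number of summaries is at most $N_c+N_e+1$.

\emph{Regret.} Suppose that the final slack satisfies $s<-4D$ on all of $B_v$. For $u\in B_v$ and $\lambda\ge(1-\frac1{2n})\lambda_0$, we then have $(\lambda/\lambda_0)^n\ge1/2$ and $e^{-\lambda s(u)}\ge e^{2\lambda_0D}=\eps^{-2d}$. Hence
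\[
W\ge\frac{\eps^{-d}}{4n}\ge2\eps^{1-d}>2^{d+1},
\]
which contradicts \eqref{eq:upper}. So some $u\in B_v$ satisfies
\[
-4D\le s(u)=\psi(u)+\sum_{t=1}^Tg_t\tr(u-x_t)+800\sum_{t=1}^Tb_t .
\]
Finally, $\psi(u)\le D$ and $\sum_tg_t\tr(u-v)\le2\eps dT^2\le D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}\label{sec:pexp}

Since $3d\eps\le\gamma$, \eqref{eq:qx} gives $|q_{t,i}-x_{t,i}|\le\gamma$. Hence $x_{t,i}\hl_{t,i}\le V_{t,i}$. Also $\|\hl_t\|_1\le m/\gamma\le dT$, so \eqref{eq:adm} holds. The same inequalities give
\[
b_t\le\sum_{i=1}^d\sqrt{x_{t,i}/T}\;\hl_{t,i},\qquad
V_t\tr\ell_t=\sum_{i=1}^d(q_{t,i}+\gamma)\hl_{t,i}\le x_t\tr\hl_t+2\gamma\|\hl_t\|_1 .
\]
Define $X_t=\sum_i\bigl(2\gamma+800\sqrt{x_{t,i}/T}\bigr)\hl_{t,i}$, and note that $6D\le34\sqrt{mdT}\le34\gamma dT$. Proposition~\ref{prop:core} shows that, on every run and for all $v\in\Sw$,
\begin{equation}\label{eq:path}
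\sum_{t=1}^T(V_t-v)\tr\ell_t\le34\,\gamma dT+\sum_{t=1}^TX_t+\sum_{t=1}^Tv\tr(\hl_t-\ell_t).
\end{equation}
We have $\E_t\hl_{t,i}\le\ell_{t,i}\le1$, so the last sum has nonpositive expectation. By Cauchy--Schwarz and $\|x_t\|_1\le2.4\,m$,
\begin{equation}\label{eq:EX}
\E_tX_t\le2\gamma d+800\sqrt{2.4\,md/T}\le1242\,\gamma d .
\end{equation}
Taking expectations in \eqref{eq:path} gives $\hR_T\le1276\,\gamma dT$. \qed

\subsection{Proof of Theorem~\ref{thm:hp}}

If $\gamma>1$ or $T<d/m$, then $R_T\le mT\le\gamma dT$. We may thus assume that $\gamma\le1$ and $\gamma T\ge\sqrt{mT/d}\ge1$. We bound the two random sums in \eqref{eq:path} in turn.

Since $x_{t,i}\le q_{t,i}+\gamma$, we have $\sqrt{x_{t,i}/T}\,\hl_{t,i}\le V_{t,i}/\sqrt{\gamma T}\le V_{t,i}$. Hence $0\le X_t\le802m$. As $e^x\le1+2x$ on $[0,1]$, the process $\exp\bigl(\sum_{\tau\le t}(X_\tau-2\E_\tau X_\tau)/(802m)\bigr)$ is a supermartingale. By Markov's inequality and \eqref{eq:EX}, with probability at least $1-\delta/2$,
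\begin{equation}\label{eq:hp1}
\sum_{t=1}^TX_t\le2484\,\gamma dT+802\,m\log\frac2\delta .
\end{equation}

Next, let $Z_i=\gamma\sum_t(\hl_{t,i}-\ell_{t,i})$. Suppose that $q_{t,i}>0$, and put $x=\gamma\ell_{t,i}/(q_{t,i}+\gamma)$. Then $e^x-1\le x/(1-x)\le\gamma\ell_{t,i}/q_{t,i}$, and so
\[
\E_te^{\gamma\hl_{t,i}}=1+q_{t,i}(e^x-1)\le e^{\gamma\ell_{t,i}}.
\]
The resulting bound is trivial when $q_{t,i}=0$. It follows that $\E e^{Z_i}\le1$, and therefore $\sum_ie^{Z_i}\le2d/\delta$ with probability at least $1-\delta/2$. Given $v\in\Sw$, pad the list $(Z_i:v_i=1)$ with zeros to length $m$ and apply Jensen's inequality. On the event above, this gives for all $v\in\Sw$ at once
\begin{equation}\label{eq:hp2}
\sum_{t=1}^Tv\tr(\hl_t-\ell_t)=\frac{v\tr Z}{\gamma}\le\frac m\gamma\log\Bigl(1+\frac1m\sum_{i=1}^de^{Z_i}\Bigr)\le\frac m\gamma\log\frac{3d}{m\delta}.
\end{equation}
Substituting \eqref{eq:hp1} and \eqref{eq:hp2} into \eqref{eq:path} and using $\gamma\le1$ completes the proof. \qed

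\subsection{Proof of Theorem~\ref{thm:calls}}\label{sec:pcalls}

We verified \eqref{eq:adm} in Section~\ref{sec:pexp}, so Proposition~\ref{prop:core} bounds the number of summaries by $O(d^2\Lambda)$. Each summary leads to $2d+1$ tests, and Lemma~\ref{lem:test} gives the two bounds on the number of calls.

Within an epoch, we store the distribution of each anchor together with its mean. Drawing $V_t$ then takes $O(d)$ operations. The numbers $x_{t,i}$ and $q_{t,i}$ are needed only for the at most $m$ indices with $V_{t,i}=1$, and each costs $O(d)$ operations. Since $\hl_t$ has at most $m$ nonzero entries, updating $z$ and the affine part of $s$ costs $O(md)$. \qed

\begin{remark}\label{rem:short}
For short horizons one can end every epoch after a single round, test only the anchor $c$, and take $r=\rho/\sqrt{dT}$. The proof of Lemma~\ref{lem:epoch} is unchanged, and it shows that all the epochs together multiply $W$ by at most $e^{3r^2T/2}\le2$. Thus $W\le2^{d+1}(3/4)^{N_c}$, and the regret bounds and the bound on $N_c$ follow as before. This variant runs $T+N_c$ tests, so it makes $O(dT\Lambda+d^2\Lambda^3)$ oracle calls.
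\end{remark}

\section{Minimax Bounds for Learning With Full Information}

With full information we take $g_t=\ell_t$ and use the entropic regularizer, as in \citet{KWK10}. Let $H=\log(3d/m)$. We may assume $T\ge H$, since otherwise any fixed action has regret at most $mT\le m\sqrt{HT}$. Set
\[
\psi(u)=\frac1\eta\sum_{i=1}^d\Bigl(u_i\log\frac{du_i}{m}-u_i+\frac md\Bigr),\qquad
\alpha=1,\qquad\eta=\sqrt{\frac HT},\qquad D=3m\sqrt{HT}.
\]

\begin{theorem}\label{thm:full}
With these choices, \ovs{} satisfies the bounds of Theorem~\ref{thm:calls} on the number of oracle calls, and $\hR_T\le Cm\sqrt{T\log(3d/m)}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R_T\le Cm\sqrt{T\log\frac{3d}{m\delta}} .
\]
\end{theorem}
\begin{proof}
On $Q_0$ we have $0\le\eta\psi\le2m\log(2d/m)+m\le3mH$, and \eqref{eq:reg} follows. Since $\|x_t\|_1\le2.4\,m$, condition \eqref{eq:adm} holds and $b_t\le2.4\,\eta m$. Proposition~\ref{prop:core} bounds the number of summaries. Together with \eqref{eq:qx}, it also gives
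\[
\sum_{t=1}^T(q_t-v)\tr\ell_t\le1938\,m\sqrt{HT}+1\qquad\text{for all }v\in\Sw
\]
on every run. The remaining terms $(V_t-q_t)\tr\ell_t$ are martingale differences bounded by $m$. By the Hoeffding--Azuma inequality, their sum is at most $m\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$.
\end{proof}

\section{A Lower Bound on the Number of Oracle Calls}

We now show that the number of calls must grow logarithmically with $T$. Call a learner \emph{oracle-based} if it accesses $\Sw$ only through the oracle and, for every action set and every environment, almost surely plays only feasible actions.

\begin{theorem}\label{thm:lower}
Let $d=2k$ and $2\le m\le k$. There is an action set with the following property. Suppose that an oracle-based learner, even one with full information, guarantees $\hR_T\le R$ against all adaptive environments. Then against some environment its expected number of oracle calls is at least $dJ/4$, where
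\[
J=\min\left\{\left\lfloor\log_8\frac{T}{2(\lceil R\rceil+k)}\right\rfloor,\ \binom{k}{m-1}\right\}.
\]
\end{theorem}

For example, let $m=\lceil d/4\rceil$ and $R=O(\sqrt{mdT})$. For large $d$, the bound is $\Omega(d\log T)$ for all horizons from $d^3$ up to doubly exponential in $d$. Hence no bound of the form $\poly(d)(\log T)^{1-c}$ with $c>0$ is possible.

\begin{proof}
Assume $J\ge1$. Split the coordinates into $k$ left and $k$ right ones. The actions are the pairs $(I,i)$, where $I$ is a set of $m-1$ left coordinates and $i$ is a right coordinate. The oracle breaks ties in a fixed order.

Almost surely, the learner plays only actions that the oracle has already returned. Indeed, if it played some $v$ earlier than that with positive probability, it would do the same on the action set $\Sw\setminus\{v\}$. (\citealp{Agg26}, uses the same argument for convex bodies.) It therefore suffices to count the distinct actions played.

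Choose distinct sets $I_1,\dots,I_J$ such that consecutive sets differ by exchanging one element, for instance from the revolving-door order \citep{NW78}. Let $\tau_j=8^j(\lceil R\rceil+k)$, so that $\sum_{j\le J}\tau_j\le T$. The environment $\mathcal E$ has phases $j=1,\dots,J$ of lengths $\tau_j$, followed by zero losses. In phase $j$, a left coordinate has loss $0$ if it is in $I_j$, and loss $1$ otherwise. A right coordinate $i$ has loss $1$ if $(I_j,i)$ was played in an earlier round, and loss $0$ otherwise. The learner thus loses at least $1$ in all but at most $k$ rounds of the phase.

Fix $v=(I_j,i)$, and let $p$ be the probability that $v$ has not been played by the end of phase $j$. Let $\mathcal E_v$ be the environment that follows $\mathcal E$ until $v$ has been played or phase $j$ has ended, and gives zero losses afterwards. Under $\mathcal E_v$, the expected loss of the learner is at least $p(\tau_j-k)$. The action $v$ loses nothing in phase $j$ and at most $h+1$ per round in phase $j-h$. Its total loss is therefore at most $\tau_j\sum_{h\ge1}(h+1)8^{-h}\le\tau_j/3$. The regret guarantee gives
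\[
p(\tau_j-k)\le R+\tau_j/3\le(\tau_j-k)/2 .
\]
So under $\mathcal E$, each of the $kJ$ actions $(I_j,i)$ is played with probability at least $1/2$.
\end{proof}

\section{Conclusions and Open Problems}

The minimax regret of online combinatorial optimization can be attained, under semi-bandit feedback and under full information, with a total number of oracle calls that is polynomial in $d$ and logarithmic in $T$. The exponent of $\log T$ is optimal. The dependence on $d$ is not settled: up to logarithms, our upper bound is $d^4$ and our lower bound is $d$.

Although \ovs{} is cheap within an epoch, its summaries rely on log-concave sampling. Replacing the integral by an explicit barrier might lead to a practical method. Our algorithm is also not a perturbed-leader method, so the question of \citet{NB16} whether \fpl{} itself can be minimax optimal for all action sets remains open. Finally, Lemma~\ref{lem:stab} uses the nonnegativity of the loss estimates. We do not know whether the optimal regret under full-bandit feedback can be attained with logarithmically many calls.

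\appendix
\section{Further Proofs and Technical Tools}\label{app}

The first lemma follows the method of \citet{BL00}.

\begin{lemma}\label{lem:pl}
Let $e^{-U}$ be a probability density on a convex body $\mathcal C$, where $U$ is twice continuously differentiable in a neighborhood of $\mathcal C$. Let $\xi$ and $f$ be continuous functions with $\xi(p')+B_U(p',p)\ge f(p)$ for all $p,p'\in\mathcal C$. Then $\log\E e^{-\xi}\le-\E f$.
\end{lemma}
\begin{proof}
By Taylor's theorem there is a constant $M$ such that, for all $p,p'\in\mathcal C$ and $\tau\in(0,1)$,
\begin{align*}
U((1-\tau)p+\tau p')&\le(1-\tau)U(p)+\tau U(p')-\tau B_U(p',p)+M\tau^2\\
&\le(1-\tau)\Bigl(U(p)-\frac{\tau f(p)}{1-\tau}\Bigr)+\tau\bigl(U(p')+\xi(p')\bigr)+M\tau^2 .
\end{align*}
The Pr\'ekopa--Leindler inequality \citep{Pre73} states that nonnegative measurable functions with $F((1-\tau)p+\tau p')\ge F_0(p)^{1-\tau}F_1(p')^\tau$ for all $p,p'$ satisfy $\int F\ge(\int F_0)^{1-\tau}(\int F_1)^\tau$. Applying it and then Jensen's inequality, we get
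\[
e^{M\tau^2}\ge\bigl(\E e^{\tau f/(1-\tau)}\bigr)^{1-\tau}\bigl(\E e^{-\xi}\bigr)^\tau\ge e^{\tau\E f}\bigl(\E e^{-\xi}\bigr)^\tau .
\]
Take logarithms, divide by $\tau$, and let $\tau\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
\emph{First implementation.} We use the deterministic cutting-plane method of \citet{Vai96}. Given a separation oracle for a convex set $G\subseteq[-1,1]^d$, it either finds a point of $G$ or correctly reports that $G$ contains no ball of radius $\zeta$. It needs $O(d\log(d/\zeta))$ queries and $\poly(d,\log(1/\zeta))$ operations. Apply it with $\zeta=\eps/6$ to
\[
G=\{a\in[-1,1]^d:a\tr(w-p)>0\text{ for all }w\in K\}.
\]
For a query $a$ in the cube, one oracle call yields a minimizer $w\in\Sw+\{\eps,2\eps\}^d$ of $a\tr w$ over $K$. If $a\tr(w-p)>0$, then $a\in G$ and we reject. If $w=p$, we accept with the corresponding action. Otherwise the vector $w-p$ separates $a$ from $G$.

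Suppose that the method stops without finding a point, after seeing $w_1,\dots,w_N$. All our answers were also valid for the set
\[
G'=\{a\in[-1,1]^d:a\tr(w_j-p)>0\text{ for all }j\},
\]
so $G'$ contains no ball of radius $\zeta$. We claim that $p$ is within $\ell_1$-distance $d\eps$ of $\conv\{w_1,\dots,w_N\}$. If not, there is $a^*\in[-1,1]^d$ with $(a^*)\tr(w_j-p)>d\eps$ for all $j$. Since $\|w_j-p\|_1\le3d$, the ball of radius $\zeta$ around $a^*/2$ then lies in $G'$, a contradiction. Linear programming and Carath\'eodory reduction now give a convex combination of at most $d+1$ of the $w_j$ within distance $d\eps$ of $p$. Replacing each $w_j$ by its action moves this point by at most $2d\eps$.

\emph{Second implementation.} The $\ell_1$-distance from $p$ to $\conv(\Sw)$ is the value of the linear program
\[
\max\{h-a\tr p:\ a\in[-1,1]^d,\ h\le a\tr v\text{ for all }v\in\Sw\}.
\]
Its feasible region is full-dimensional, its constraints have coefficients in $\{0,\pm1\}$, and separation takes one oracle call. For such a program, an optimal solution and an optimal dual solution supported on at most $d+1$ facets can be found with $\poly(d)$ separation queries and operations, whatever the rational objective (\citealp{FT87}; \citealp[Section~6.6]{GLS88}; see also \citealp{DVZ22}). If the value exceeds $2d\eps$, the optimal $(a,h)$ satisfies $a\tr w\ge h-2d\eps>a\tr p$ for all $w\in K$, and we reject. Otherwise the dual multipliers of the constraints $h\le a\tr v$ form a distribution on actions whose mean is within $2d\eps$ of $p$, and we accept.
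\end{proof}

\begin{lemma}\label{lem:sample}
For any state reached by \ovs{} under \eqref{eq:adm}, a summary can be computed with probability at least $1-\delta'$ using $\poly(d,\log T,\log(1/\delta'))$ operations and no oracle calls.
\end{lemma}
\begin{proof}
We use the following consequence of the rounding and sampling algorithms of \citet{LV06,LV07}. Suppose that a convex body in $\real^N$ has diameter at most $L$ and contains a known ball of radius $1/L$, and that $U$ is convex and $L$-Lipschitz on it. Then the density proportional to $e^{-U}$ can be sampled within total variation distance $\zeta$ using $\poly(N,\log L,\log(1/\zeta))$ operations, membership tests and evaluations of $U$.

These conditions hold for \eqref{eq:U} with $L=\poly(dT)$. Indeed, $Q$ is an explicit polytope with $O(d\Lambda^2)$ facets. It contains a cube of side $\eps$, and such a cube can be found by linear programming. Moreover, $1/T\le\lambda_0\le10d^2T$, and $\nu$, $|s|$ and $\|\nabla s\|_2$ are at most $\poly(dT)$ on $Q_0$.

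Let $\Xi$ be the covariance matrix of $(y,\lambda)$. One-dimensional log-concave variables have exponential tails. Hence $\poly(d,\log(1/\delta'))$ samples give, with probability at least $1-\delta'$, an estimate $(\hat y,\hat\lambda)$ of the mean with error at most $r/10$ in the norm $\|\cdot\|_{\Xi^{-1}}$, and an estimate $\hat\Xi$ with $0.99\,\Xi\preceq\hat\Xi\preceq1.01\,\Xi$. Set
\[
\beta=0.9\hat\lambda,\qquad c=\hat y/\hat\lambda,\qquad AA\tr=0.9\,\hat\lambda^{-2}\,[I,-c]\,\hat\Xi\,[I,-c]\tr .
\]
The standard deviation of $\lambda$ is at most $\bl$, so $|\hat\lambda-\bl|\le r\bl/10$. Applying the linear map $(y,\lambda)\mapsto(y-\lambda\bx)/\bl$ to the error of the mean gives $(\hat\lambda/\bl)\|c-\bx\|_{\Sigma^{-1}}\le r/10$. Finally, $(y-\lambda c)/\bl=Y+(\lambda/\bl)(\bx-c)$ has covariance between $(1-r)^2\Sigma$ and $(1+r)^2\Sigma$. Thus \eqref{eq:summary} holds, with room to round to rational numbers.
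\end{proof}

\end{document}
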